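\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OG}{\overline{G}}
\newcommand{\OP}{\overline{\Phi}}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}.\ }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}.\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Gumbel Limit for Maxima of\\[3pt] Contracted Stationary Gaussian Sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Multiply a standard stationary Gaussian sequence by independent, identically distributed non-negative factors which have upper endpoint 1 and are independent of the sequence. Hashorva and Weng obtained the Gumbel limit for the resulting maxima, assuming regularly varying bounds on the tail of the factors and a strengthened Berman condition. We give a short proof which needs no tail assumption and only the usual Berman condition. A truncation and Jensen's inequality take the place of the tail asymptotics of random products.

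\section{Introduction and Main Result}

Let $X_n,n\ge1$ be a stationary Gaussian sequence with $N(0,1)$ marginals and correlations $\rho(n)=\E(X_1X_{n+1})$. By a classical theorem of Berman (1964), the normalised maximum of $X_1,\dots,X_n$ has the Gumbel limit law $\Lambda(x)=\exp(-e^{-x})$ as soon as
\begin{equation}\label{berman}
\lim_{n\to\infty}\rho(n)\ln n=0 .
\end{equation}
Let further $X$ be an $N(0,1)$ random variable, with distribution function $\Phi$, and let $S,S_n,n\ge1$ be independent, identically distributed non-negative random variables, independent of $X,X_n,n\ge 1$. Write $G$ for the distribution function of $SX$ and $G^{-1}$ for its generalised inverse, and put $\OG=1-G$, $\OP=1-\Phi$. We study
\[
M_n^*=\max_{1\le i\le n}S_iX_i\quad\text{at the levels}\quad u_n(x)=a_nx+b_n,\qquad b_n=G^{-1}(1-1/n),\quad a_n=1/b_n .
\]
The independent case is settled by the following equivalent form of Theorem 1.1 in Hashorva and Weng (2013a); see D\k{e}bicki et al.\ (2013) for a generalisation. We include a short proof.

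\begin{theo}\label{thiid}
If $S$ has upper endpoint $1$, then $b_n\sim\sqrt{2\ln n}$ and $n\OG(u_n(x))\to e^{-x}$ as $n\to\infty$, for every $x\in\R$.
\end{theo}

The main theorem of Hashorva and Weng (2013a), their Theorem 1.2, gives the Gumbel limit of $M_n^*$ in the dependent case under two further hypotheses. The first, their Assumption A, is that
\begin{equation}\label{assA}
\pk{S_\gamma>u}\le\pk{S>u}\le\pk{S_\tau>u}\quad\text{for all $u<1$ close to $1$},
\end{equation}
where $S_\gamma,S_\tau$ have survival functions regularly varying at $1$ with indices $\gamma,\tau\ge0$. The second is that
\begin{equation}\label{modified}
\lim_{n\to\infty}\rho(n)(\ln n)^{1+\Delta}=0\quad\text{for some }\Delta>2(\gamma-\tau).
\end{equation}
We prove their theorem in the following stronger form.

\begin{theo}\label{thmain}
If $S$ has upper endpoint $1$ and \eqref{berman} holds, then
\[
\lim_{n\to\infty}\sup_{x\in\R}\bigl|\pk{M_n^*\le a_nx+b_n}-\Lambda(x)\bigr|=0 .
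\]
\end{theo}

To see that this contains their result, note that under \eqref{assA} the ratio $h(t)=\pk{S_\gamma>1-t}/\pk{S_\tau>1-t}$ stays in $(0,1]$ as $t\downarrow0$, while $h(t/2)/h(t)\to2^{\tau-\gamma}$. Hence $\tau\le\gamma$, so $\Delta>0$ and \eqref{modified} implies \eqref{berman}. (They index $\rho$ with a shift by one, which affects neither condition.)

Section 2 relates the argument to earlier work and states an almost sure version. Section 3 contains the proofs.

\section{Discussion and Extensions}

Like Hashorva and Weng (2013a), we condition on the factors and apply the Normal Comparison Lemma. The task is then to bound
\begin{equation}\label{target}
\E\exp\left(-\frac{(u_n(x)/S)^2}{2(1+r)}\right),\qquad r=|\rho(k)| .
\end{equation}
They read \eqref{target} as the tail of the product of $S$ and a Weibull random variable. Their estimate rests on the asymptotics of random contractions from Hashorva et al.\ (2010), the Davis--Resnick tail property, the Karamata representation and a second-order expansion of the norming constants. The level is controlled through $S_\gamma$ and the expectation through $S_\tau$, and this mismatch produces the exponent $2(\gamma-\tau)$ in \eqref{modified}. Hashorva et al.\ (2013) reuse that estimate for point processes of exceedances, and Hashorva and Weng (2013b) derive related bounds for factors with power-type or Weibull-type tails.

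Our observation is that the asymptotics of \eqref{target} are not needed. Jensen's inequality reduces the problem to $r=0$. For $r=0$ a truncation bounds \eqref{target} in terms of $\OG(u_n(x))$, which is of order $1/n$ by the choice of the level. This is Lemma \ref{key} below. What remains is Berman's sum for the unscaled sequence, in which $S$ no longer appears.

The ingredients are classical. The polar representation of the Gaussian tail used for Theorem \ref{thiid} is known as Craig's formula, see Craig (1991). The truncation \eqref{trunc} is a weak form of the tangent line bound for the concave Gaussian isoperimetric function $\Phi'\circ\Phi^{-1}$. The splitting of the final sum goes back to Berman (1964), see also Lemma 4.3.2 in Leadbetter et al.\ (1983). Controlling the comparison error through the expected number of exceedances is familiar from the theory of non-constant boundaries, see H\"usler (1983) and Chapter 6 of Leadbetter et al.\ (1983). That theory, applied conditionally on the factors, offers another possible route to Theorem \ref{thmain}; we use none of it.

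The boundedness of $S$ enters only through Theorem \ref{thiid}. For an arbitrary $S\ge0$, the proof of Theorem \ref{thmain} shows under \eqref{berman} that $\pk{M_n^*\le u_n}-G^n(u_n)\to0$ for any positive levels $u_n$ such that $n\OG(u_n)$ is bounded.

Lemma \ref{key} also removes \eqref{assA} and the exponent $\Delta$ from the almost sure limit theorem of Hashorva and Weng (2013a), their Theorem 2.1. The condition that remains is the one used by Cs\'aki and Gonchigdanzan (2002) for unscaled sequences, and we follow their second moment method. Below, $\mathbb{I}(\cdot)$ denotes the indicator function, and $u_k(x)$ may be chosen arbitrarily for the finitely many $k$ with $b_k\le0$.

\begin{theo}\label{thas}
If $S$ has upper endpoint $1$ and $\rho(n)\ln n\,(\ln\ln n)^{1+\epsilon}=O(1)$ for some $\epsilon>0$, then for every $x\in\R$
\[
\lim_{n\to\infty}\frac1{\ln n}\sum_{k=1}^n\frac1k\,\mathbb{I}\bigl(M_k^*\le u_k(x)\bigr)=\Lambda(x)\quad\text{almost surely.}
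\]
\end{theo}

\section{Proofs of the Main Results}

Put $r_k=|\rho(k)|$. The only result on extremes that we quote is the Normal Comparison Lemma (Theorem 4.2.1 in Leadbetter et al.\ (1983), with the constant of Corollary 2.1 in Li and Shao (2002)): for all real $v_1,\dots,v_n$
\begin{equation}\label{ncl}
\Bigl|\pk{X_1\le v_1,\dots,X_n\le v_n}-\prod_{i=1}^n\Phi(v_i)\Bigr|
\le\frac14\sum_{1\le i<j\le n}r_{j-i}\exp\left(-\frac{v_i^2+v_j^2}{2(1+r_{j-i})}\right).
\end{equation}
By taking limits, $v_i=\infty$ is also allowed. We set $u/0=\infty$ for $u>0$, and $e^{-\infty}=0$.

\prooftheo{thiid}
In polar coordinates, $X$ has the law of $\sqrt{2Z}\cos\Theta$, where $Z$ is unit exponential, $\Theta$ is uniform on $(0,2\pi)$, and $S,Z,\Theta$ are independent. Let $Y=\exp(-(S\cos\Theta)^{-2})$ if $S\cos\Theta>0$, and $Y=0$ otherwise. Conditioning on $(S,\Theta)$ gives
\[
L(t):=\OG(\sqrt{2t})=\E(Y^t),\qquad t>0 .
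\]
Thus $L$ is positive and continuous, and $L(t)^{1/t}\to\operatorname{ess\,sup}Y=e^{-1}$ as $t\to\infty$. It follows that $b_n\to\infty$, that $L(b_n^2/2)=1/n$ for large $n$, and that $b_n^2/2\sim\ln n$.

For $0<s\le t$, Jensen's inequality $L(t)\ge L(s)^{t/s}$ and the bound $Y\le e^{-1}$ yield
\[
\bigl(L(s)^{1/s}\bigr)^{t-s}\le\frac{L(t)}{L(s)}\le e^{-(t-s)} .
\]
Hence $L(t)/L(s)\sim e^{-(t-s)}$ whenever $s,t\to\infty$ with $|t-s|$ bounded; by symmetry the order of $s$ and $t$ is irrelevant. Taking $s=b_n^2/2$ and $t=u_n(x)^2/2=s+x+o(1)$, we get $n\OG(u_n(x))\to e^{-x}$. \QED

\begin{lem}\label{key}
Let $S\ge0$ be arbitrary, and let $n\ge3$ and $u>0$ satisfy $n\OG(u)\le T$. Then, with $c=1+2\sqrt\pi\,T$,
\[
\E\exp\left(-\frac{(u/S)^2}{2(1+r)}\right)\le c\,\sqrt{\ln n}\;n^{-1/(1+r)}\qquad\text{for all }r\ge0 .
\]
\end{lem}

\prooflem{key}
Let $w=\sqrt{2\ln n}$. Since $t\le w+t\,\mathbb{I}(t>w)$, for every $v\in(0,\infty]$
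\begin{equation}\label{trunc}
e^{-v^2/2}=\int_v^\infty te^{-t^2/2}\,dt\le\sqrt{2\pi}\,w\,\OP(v)+e^{-w^2/2}=2\sqrt{\pi\ln n}\;\OP(v)+\frac1n .
\end{equation}
Put $v=u/S$ and take expectations. As $\E\,\OP(u/S)=\OG(u)\le T/n$, we obtain $\E e^{-(u/S)^2/2}\le c\sqrt{\ln n}/n$. By Jensen's inequality for the concave function $y\mapsto y^{1/(1+r)}$, the expectation in the lemma is at most $(c\sqrt{\ln n}/n)^{1/(1+r)}$. This suffices, because $c\sqrt{\ln n}\ge1$. \QED

\prooftheo{thmain}
Fix $x$ and write $u_n=u_n(x)$. By Theorem \ref{thiid} we have $G^n(u_n)\to\Lambda(x)$, and Lemma \ref{key} applies to $u_n$ with $T=2e^{-x}$ for all large $n$. Condition on $S_1,\dots,S_n$, use \eqref{ncl} with $v_i=u_n/S_i$, and take expectations. Since the factors are independent and each lag occurs at most $n$ times,
\begin{equation}\label{compare}
\bigl|\pk{M_n^*\le u_n}-G^n(u_n)\bigr|
\le\frac n4\sum_{k=1}^{n-1}r_k\left[\E\exp\left(-\frac{(u_n/S)^2}{2(1+r_k)}\right)\right]^2
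\le\frac{c^2}4B_n,
\end{equation}
where
\[
B_n=\ln n\sum_{k=1}^{n-1}r_k\,n^{1-2/(1+r_k)} .
\]
We check that $B_n\to0$ in the usual way. If $r_k=1$ for some $k\ge1$, then stationarity gives $r_{mk}=1$ for all $m$. As $r_k\to0$, we must therefore have $\sigma=\sup_{k\ge1}r_k<1$, and so $\alpha=1/(1+\sigma)-1/2>0$. Each $k\le n^\alpha$ contributes at most $n^{-2\alpha}\ln n$ to $B_n$. For $k>n^\alpha$ we have
\[
r_k\ln n\le\delta_n:=\frac1\alpha\sup_{m>n^\alpha}r_m\ln m
\qquad\text{and}\qquad
n^{1-2/(1+r_k)}\le n^{-1+2r_k}\le\frac{e^{2\delta_n}}n .
\]
Since $\delta_n\to0$ by \eqref{berman},
\begin{equation}\label{Bn}
B_n\le n^{-\alpha}\ln n+\delta_ne^{2\delta_n}\to0 .
\end{equation}
Thus $\pk{M_n^*\le u_n(x)}\to\Lambda(x)$ for every $x$. Pointwise convergence of distribution functions to a continuous distribution function is uniform, which completes the proof. \QED

The remaining argument is needed only for the almost sure extension.

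\prooftheo{thas}
We keep the notation of the previous proof. Now \eqref{Bn} gives $B_n=O((\ln\ln n)^{-1-\epsilon})$. Since $b_k\uparrow\infty$, there is $k_0\ge3$ such that $0<u_k\le u_l$ and $k\OG(u_k)\le T$ whenever $k_0\le k\le l$. Let $\xi_k=\mathbb{I}(M_k^*\le u_k)$.

For such $k,l$, apply \eqref{ncl} with $v_i=u_k/S_i$ for $i\le k$ and $v_i=u_l/S_i$ for $k<i\le l$, take expectations and use Lemma \ref{key}. The pairs within the two blocks contribute at most $c^2(B_k+B_l)/4$. At each lag $m$ at most $k$ pairs meet both blocks, so those pairs contribute at most
\[
\frac{c^2}4\ln l\sum_{m=1}^{l-1}r_m\,k^{1-1/(1+r_m)}\,l^{-1/(1+r_m)}\le\frac{c^2}4B_l .
\]
Hence $\E(\xi_k\xi_l)\le G^k(u_k)G^{l-k}(u_l)+c^2(B_k+2B_l)/4$. Together with \eqref{compare} this gives
\[
\operatorname{Cov}(\xi_k,\xi_l)\le1-G^k(u_l)+c^2(B_k+B_l)\le Tk/l+c^2(B_k+B_l).
\]
Therefore $D_n=(\ln n)^{-1}\sum_{k=k_0}^n(\xi_k-\E\xi_k)/k$ satisfies
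\[
\E D_n^2=O\biggl(\frac1{\ln n}\Bigl(1+\sum_{k=k_0}^n\frac{B_k}k\Bigr)\biggr)=O\bigl((\ln\ln n)^{-1-\epsilon}\bigr),
\]
where the last step follows by splitting the sum at $\exp(\sqrt{\ln n})$.

Take $\beta\in(1/(1+\epsilon),1)$ and $n_j=\lfloor\exp(\exp(j^\beta))\rfloor$. Then $\sum_j\E D_{n_j}^2<\infty$, so $D_{n_j}\to0$ almost surely. For $n_j\le n<n_{j+1}$ we have $|D_n|\le|D_{n_j}|+\ln(n_{j+1}/n_j)/\ln n_j$, and the last term tends to $0$ because $\beta<1$. So $D_n\to0$ almost surely. Since $\E\xi_k\to\Lambda(x)$ by Theorem \ref{thmain}, the theorem is proved. \QED

\end{document}
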